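# A Short Proof of Polynomial Regret for Single-Seed Thompson Sampling: From Peeling to a Single Martingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial Thompson Sampling with a Single Seed ($\texttt{CTS}^3$) draws the posterior samples of all base arms from one Gaussian variable. Jin, Zhao, Tan, and Gu (2026) proved that its regret is polynomial in the problem parameters for every monotone reward function with bounded smoothness. Their proof uses four geometric decompositions: of the gaps, the pull counts, the sample sizes, and the probability of optimism.

We give a short, self-contained proof that uses none of them. The Cauchy–Schwarz inequality bounds the expected squared regret of a round by the expected squared confidence width of the played super arm, multiplied by a martingale. The squared widths have a deterministically bounded sum, so the martingale costs only its initial value. Under the same assumptions, this yields the regret bound
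$$2m\Delta_{\max}+\min\Big\{\frac{136\,mkk^*B^2\log^2T}{\Delta_{\min}},\ 12B\sqrt{mkk^*T}\,\log T\Big\},$$
where $m$ is the number of base arms, $k$ and $k^*$ are the sizes of a largest and an optimal super arm, and $B$ is the smoothness constant. Both parts of the original theorem follow, with explicit constants and fewer logarithmic factors.

**Keywords:** Combinatorial Semi-Bandits, Thompson Sampling, Regret Analysis, Method of Mixtures

## 1. Introduction

In a multi-armed bandit (Thompson, 1933), an agent repeatedly chooses among $m$ arms with unknown means. Its regret is the reward it loses over $T$ rounds by not knowing the best choice. In a combinatorial multi-armed bandit (CMAB) with semi-bandit feedback (Chen et al., 2013), the agent chooses a set of base arms, called a *super arm*, and sees the outcome of each member. The expected reward may be a non-linear function of the members' means.

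Combinatorial Thompson Sampling (`CTS`) samples each mean independently from its posterior and plays the best super arm for the sample. Its regret can be exponential in the size $k^*$ of the optimal super arm $S^*$ (Wang and Chen, 2018). Jin et al. (2026) removed this dependence by coupling the samples through one seed. Up to initialization, their algorithm $\texttt{CTS}^3$ has regret $\tilde O(mkk^*B^2/\Delta_{\min})$, and $\tilde O(B\sqrt{mkk^*T})$ in the worst case. Their proof, which is the only one we know of, is much longer than the usual analysis of an upper confidence bound (UCB) algorithm. This suggests a question:

> *Can $\texttt{CTS}^3$ be analyzed like a UCB algorithm, by proving one inequality per round and summing confidence widths?*

### 1.1. Why the Existing Proof Is Long

$\texttt{CTS}^3$ does not inflate the posterior variance. The conditional probability $p_t$ that all samples on $S^*$ are nearly optimistic can therefore be polynomially small in $T$, even on the usual concentration event. It also depends on the same data that determine which arms are played.

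Jin et al. (2026) separate these two effects. They group the super arms by gap and, in each group, count the useful exploration rounds at dyadic scales of the pull counts. They then multiply this count by $\mathbb E[1/\min_t p_t]$. Bounding that expectation takes a Gaussian anti-concentration estimate, a maximal inequality with peeling over sample sizes, and another peeling over the value of $\min_t p_t$.

### 1.2. Our Contributions

We answer the question affirmatively and recover Theorem 4.1 of Jin et al. (2026) in full. Three steps replace their decompositions; see Table 1.

- We bound the sum of **squared gaps**. One estimate then gives both regret bounds, and counting pulls reduces to a harmonic sum.
- We **differentiate the oracle's value in the seed**. This bounds the loss from underestimating $S^*$ by the widths of super arms that the algorithm itself would play. The probability $p_t$ never appears.
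- We dominate the resulting coefficient by **one martingale**. The tower property then sums the rounds, with no maximum over time.

**Table 1:** Comparison of the two proofs. Labels in the middle column refer to Jin et al. (2026).

| Task | Jin et al. (2026) | This work |
|---|---|---|
| Handling different gaps | Dyadic buckets | Squared gaps |
| Counting pulls | Dyadic charging (Lemmas C.3, C.5) | Harmonic sum |
| Underestimation of $S^*$ | Three classes of rounds, anti-concentration | Cauchy–Schwarz in the seed |
| Dependence across rounds | Maximal inequality, two peelings (Lemma C.4, Step D) | Tower property |
| Power of $\log T$ in the gap-dependent bound | At least $7/2$, from (C.60) | $2$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x\vee y=\max\{x,y\}$. Logarithms are natural, $\tilde O$ suppresses polylogarithmic factors, and $\phi$ is the standard Gaussian density. The vector $\boldsymbol\theta_S$ agrees with $\boldsymbol\theta$ on $S$ and vanishes elsewhere.

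## 2. Preliminaries

We first recall the model of Jin et al. (2026) and then discuss the ideas on which our proof builds.

### 2.1. Combinatorial Semi-Bandits

The super arms form a family $\mathcal I$ of nonempty sets whose union is $[m]$, and $k=\max_{S\in\mathcal I}|S|$. In round $t$, the agent plays $S(t)\in\mathcal I$ and observes $Z_i(t)$ for each $i\in S(t)$. Given the past and the agent's randomization in round $t$, each $Z_i(t)$ has law $\mathcal N(\mu_i,1)$. Outcomes in the same round may be arbitrarily dependent.

**Assumption 2.1 (Mean-Dependent Rewards).** *The expected reward of $S$ is $r(S,\boldsymbol\mu)$, for a function $r$ satisfying $r(S,\boldsymbol\theta)=r(S,\boldsymbol\theta_S)$ for all $\boldsymbol\theta\in\mathbb R^m$.*

**Assumption 2.2 (Bounded Smoothness).** *For some $B>0$ and all $S,\boldsymbol\theta,\boldsymbol\theta'$, we have $|r(S,\boldsymbol\theta)-r(S,\boldsymbol\theta')|\le B\|\boldsymbol\theta_S-\boldsymbol\theta'_S\|_1$.*

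**Assumption 2.3 (Monotone).** *Each function $r(S,\cdot)$ is nondecreasing in every coordinate.*

**Assumption 2.4 (Exact Oracle).** *For each $\boldsymbol\theta$, the agent can compute $\mathrm{ORACLE}(\boldsymbol\theta)\in\arg\max_{S\in\mathcal I}r(S,\boldsymbol\theta)$, with ties broken by any measurable rule.*

**Objective.** Fix any $S^*\in\arg\max_{S\in\mathcal I}r(S,\boldsymbol\mu)$, and let $k^*=|S^*|$. The gap of $S$ is $\Delta_S=r(S^*,\boldsymbol\mu)-r(S,\boldsymbol\mu)$. We assume that some gap is positive, since otherwise there is no regret. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. We wish to bound the expectation of
$$R_{\mathcal I}(T)=\sum_{t=1}^T\Delta_{S(t)}.$$

### 2.2. Discussion on Possible Routes to a Shorter Proof

**The value of the sampled model.** For linear bandits, Abeille and Lazaric (2017) split the regret at the optimal value of the sampled model. They use the fact that the gradient of this value is the chosen action. The argument closest to our one-round bound is that of Perneczky et al. (2026), who apply the Gaussian Poincaré inequality to this value in generalized linear bandits. Both analyses need a constant probability of optimism, which they obtain by inflating the variance.

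**A shared seed with inflation.** Huang et al. (2026) prove an $O(\sqrt{mkT}\log T)$ bound for a single-seed algorithm with linear rewards and variance inflated by a factor of order $\log t$. Their proof also rests on a constant probability of optimism, so it does not cover $\texttt{CTS}^3$.

**Squared regret and mixtures.** Deducing gap-dependent and worst-case bounds from a sum of squared gaps is familiar from linear bandits (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Integrating exponential martingales over their parameter is the method of mixtures (Robbins, 1970), which is usually applied to construct confidence sets.

**Our aim.** We want to use the value of the sampled model without a constant probability of optimism. The new observation is that the coefficient produced by Cauchy–Schwarz becomes a mixture of exponential martingales after a change of variables.

## 3. Single-Seed Thompson Sampling

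Algorithm 1 is the algorithm of Jin et al. (2026). Here $N_i(t)$ is the number of observations of arm $i$ in the first $t$ rounds, and $\hat\mu_i(t)$ is their average.

> **Algorithm 1** $\texttt{CTS}^3$
>
> **Initialization:** Play a fixed sequence of $t_0\le m$ super arms that covers $[m]$.
>
> **For** $t=t_0+1,t_0+2,\dots$:
> 1. Draw $X_t\sim\mathcal N(0,1)$ independently of the past.
> 2. Set $\theta_i(t)=\hat\mu_i(t-1)+X_t/\sqrt{N_i(t-1)}$ for all $i\in[m]$.
> 3. Play $S(t)=\mathrm{ORACLE}(\boldsymbol\theta(t))$ and update the counts and averages.

For uniform notation, we also draw an unused seed in each initialization round. Let $\mathcal F_t$ be generated by the seeds and observations of the first $t$ rounds, and let $\mathcal G_t=\sigma(\mathcal F_t,X_{t+1})$. Then $S(t)$ is $\mathcal G_{t-1}$-measurable, and $Z_i(t)\sim\mathcal N(\mu_i,1)$ given $\mathcal G_{t-1}$.

## 4. Regret Analysis of $\texttt{CTS}^3$

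We outline the argument and then state the theorem. The complete proof is in Appendices B and C.

### 4.1. Technical Challenges and the Proof Outline

Fix the history before round $t$. Let $V(x)$ be the largest sampled reward when the seed equals $x$. Let $w(x)$ be the *width* $\sum_{i\in S}N_i(t-1)^{-1/2}$ of the super arm $S$ chosen at that seed. The gap of this super arm is
$$\Delta_S=\underbrace{V(x)-r(S,\boldsymbol\mu)}_{\text{overestimation}}+\underbrace{r(S^*,\boldsymbol\mu)-V(x)}_{\text{underestimation}}.$$

**Bounding overestimation.** As in a UCB analysis, this term is $O(B\sqrt{\log T}\,w(x))$ with high probability.

**Bounding underestimation (main difficulty).** Jin et al. (2026) observed that all samples on $S^*$ become optimistic once the seed passes a single threshold $z$. For $x\ge z$, the term is therefore nonpositive. Smoothness gives $V'\le Bw$, so for $x<z$ the term is at most $B\int_x^z w(y)\,dy$. By Cauchy–Schwarz, the mean square of this bound is at most $B^2\,\mathbb E[w(X_t)^2]$ times the integral of $\phi(x)/\phi(y)$ over $x\le y\le z$, with $x$ restricted to its high-probability range.

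**Summing over rounds.** This integral can be polynomially large in $T$. However, with $u=y-x$, its integrand is
$$\frac{\phi(y-u)}{\phi(y)}=e^{uy-u^2/2}.$$
At $y=z$, this is a value of the exponential martingale of an arm in $S^*$. Up to an additive constant, the integral is consequently bounded by a nonnegative martingale $M_{t-1}$ with $M_0=O(k^*\log T)$. The squared widths of the played super arms always sum to $O(mk\log T)$. Their sum weighted by $M_{t-1}$ thus has expectation $O(M_0\,mk\log T)$.

### 4.2. Main Theorem

**Theorem 4.1.** *Under Assumptions 2.1–2.4, for every $T\ge1$, Algorithm 1 satisfies*
$$\mathbb E[R_{\mathcal I}(T)]\le 2m\Delta_{\max}+\frac{136\,mkk^*B^2\log^2T}{\Delta_{\min}} \tag{4.1}$$
*and*
$$\mathbb E[R_{\mathcal I}(T)]\le 2m\Delta_{\max}+12B\sqrt{mkk^*T}\,\log T. \tag{4.2}$$

**Comparison with prior work.** These inequalities imply (4.4) and (4.5) of Jin et al. (2026). The algorithm, the assumptions, and the additive term $2m\Delta_{\max}$ are unchanged. Their unspecified polylogarithmic factors, which also involve $m$ and the gaps, become $\log^2T$ and $\log T$.

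**Remark 4.2 (The factor $k^*$).** The size of $S^*$ enters the proof only through $M_0$, because $M_t$ has one summand for each arm in $S^*$.

## 5. Conclusion and Future Work

Both regret bounds for $\texttt{CTS}^3$ follow from a one-round inequality, a martingale identity, and a harmonic sum.

**Future work.** Our proof leaves two questions unanswered.

- **Dependence on $k^*$.** Like the original bound, (4.2) exceeds the $\Omega(\sqrt{mkT})$ lower bound of Kveton et al. (2015) by $\sqrt{k^*}$, apart from logarithms. Jin et al. (2026) ask whether this factor can be removed.
- **The second logarithm.** It would be interesting to replace $\log^2T$ by $\log T$ in (4.1) with an equally short argument.

## Appendix A. Related Work

**Thompson Sampling and Shared Seeds.** Zhang and Combes (2024) obtained polynomial regret for linear combinatorial rewards by inflating the variance of independent samples. Shared randomness across arms was used earlier for assortment selection (Agrawal et al., 2017), randomized UCB (Vaswani et al., 2020), and cascading bandits (Zhong et al., 2021).

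**Proof Techniques.** Analyses through the inverse probability of optimism follow Agrawal and Goyal (2017). Abeille et al. (2025) avoid both optimism and inflation in linear bandits whose action sets are smooth and strongly convex. Our inequality $V'\le Bw$ is an envelope argument in the sense of Milgrom and Segal (2002). The Cauchy–Schwarz step after it is an elementary form of a weighted Hardy inequality (see Muckenhoupt, 1972). We prove both directly, and no result of the cited papers is assumed below.

## Appendix B. Proof of Theorem 4.1

If $T\le2m$, the regret is at most $2m\Delta_{\max}$. We therefore assume $T>2m$, so that $T\ge3$ and $\log T\ge1$. Set $a=\sqrt{6\log T}$. All sums over $t$ range over $t_0<t\le T$. For these rounds, define
$$z_i(t)=\sqrt{N_i(t-1)}\,\big(\mu_i-\hat\mu_i(t-1)\big),\qquad W_t=\sum_{i\in S(t)}\frac1{\sqrt{N_i(t-1)}},$$
and the event
$$\mathcal E_t=\Big\{|X_t|\le a\ \text{ and }\ \max_{i\in[m]}|z_i(t)|\le a\Big\}.$$

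**The martingale.** For $\lambda\in\mathbb R$ and $t\ge0$, let
$$\Lambda_{i,t}(\lambda)=\prod_{s\le t:\ i\in S(s)}\exp\Big(\lambda\big(\mu_i-Z_i(s)\big)-\frac{\lambda^2}2\Big).$$
Given $\mathcal G_{t-1}$, the set $S(t)$ is fixed and $\mu_i-Z_i(t)$ is standard Gaussian. Hence $\Lambda_{i,t}(\lambda)$ is a nonnegative $(\mathcal G_t)$-martingale with mean one. By the definition of $z_i(t)$, for $t>t_0$ and $u\in\mathbb R$,
$$\Lambda_{i,t-1}\Big(\frac{u}{\sqrt{N_i(t-1)}}\Big)=e^{uz_i(t)-u^2/2}. \tag{B.1}$$
Define
$$M_t=\sum_{i\in S^*}\int_{1/(a\sqrt T)}^{2a}\Lambda_{i,t}(\lambda)\,\frac{d\lambda}{\lambda}.$$
This variable is $\mathcal F_t$-measurable. By Tonelli's theorem and linearity, it is a nonnegative $(\mathcal G_t)$-martingale, whatever the dependence between arms. Since $\log T\le\sqrt T$ and $12\le T^3$,
$$M_0=k^*\log\big(12\sqrt T\log T\big)\le4k^*\log T. \tag{B.2}$$

We use two lemmas, which are proved in Appendix C.

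**Lemma B.1.** *For $t_0<t\le T$, we have $\mathbb P(\mathcal E_t^c)\le1/T$.*

**Lemma B.2 (One-Round Bound).** *For $t_0<t\le T$,*
$$\mathbb E\big[\Delta_{S(t)}^2\mathbb 1\{\mathcal E_t\}\mid\mathcal F_{t-1}\big]\le2B^2\,(5a^2+M_{t-1})\,\mathbb E\big[W_t^2\mid\mathcal F_{t-1}\big].$$

**Summing over rounds.** In the rounds where arm $i$ is played, $N_i(t-1)$ takes distinct values in $[T]$. By Cauchy–Schwarz, on every sample path,
$$\sum_tW_t^2\le k\sum_t\sum_{i\in S(t)}\frac1{N_i(t-1)}\le mk(1+\log T)\le2mk\log T. \tag{B.3}$$
The variable $W_t$ is $\mathcal G_{t-1}$-measurable, and $M_{t-1}=\mathbb E[M_T\mid\mathcal G_{t-1}]$. Therefore
$$\sum_t\mathbb E\big[M_{t-1}W_t^2\big]=\mathbb E\Big[M_T\sum_tW_t^2\Big]\le M_0\cdot2mk\log T. \tag{B.4}$$
Taking expectations in Lemma B.2 and applying (B.2)–(B.4) gives
$$Q:=\sum_t\mathbb E\big[\Delta_{S(t)}^2\mathbb 1\{\mathcal E_t\}\big]\le2B^2(5a^2+M_0)\cdot2mk\log T\le136\,mkk^*B^2\log^2T. \tag{B.5}$$

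**From squared gaps to regret.** Initialization costs at most $m\Delta_{\max}$. By Lemma B.1, the rounds in which $\mathcal E_t$ fails cost at most $\Delta_{\max}$ in total expectation. For the remaining rounds, the inequality $\Delta_S\le\Delta_S^2/\Delta_{\min}$ and Cauchy–Schwarz give, respectively, the two bounds in
$$\sum_t\mathbb E\big[\Delta_{S(t)}\mathbb 1\{\mathcal E_t\}\big]\le\min\Big\{\frac Q{\Delta_{\min}},\ \sqrt{TQ}\Big\}.$$
Since $m+1\le2m$ and $\sqrt{136}<12$, (B.5) proves (4.1) and (4.2). ∎

## Appendix C. Proof of Supporting Lemmas

**Proof of Lemma B.1.** Fix $i\in[m]$, $n\in[T-1]$, and $\sigma\in\{-1,1\}$. If $N_i(t-1)=n$ and $\sigma z_i(t)>a$, then (B.1) gives $\Lambda_{i,t-1}(\sigma a/\sqrt n)>e^{a^2/2}=T^3$. By Markov's inequality, this has probability at most $T^{-3}$. Also, $\mathbb P(|X_t|>a)\le2e^{-a^2/2}=2T^{-3}$. A union bound yields
$$\mathbb P(\mathcal E_t^c)\le\frac{2m(T-1)+2}{T^3}\le\frac{2m}{T^2}\le\frac1T.\qquad∎$$

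**Proof of Lemma B.2.** Condition on $\mathcal F_{t-1}$, and abbreviate $N_i=N_i(t-1)$ and $z_i=z_i(t)$. We may assume $|z_i|\le a$ for all $i$, since otherwise the left side is zero. Let $z=\max_{i\in S^*}z_i\in[-a,a]$.

The seed value $x$ produces the sample $\boldsymbol\theta^x$ with coordinates
$$\theta_i^x=\mu_i+\frac{x-z_i}{\sqrt{N_i}}.$$
Define
$$S_x=\mathrm{ORACLE}(\boldsymbol\theta^x),\qquad V(x)=r(S_x,\boldsymbol\theta^x)=\max_{S\in\mathcal I}r(S,\boldsymbol\theta^x),\qquad w(x)=\sum_{i\in S_x}\frac1{\sqrt{N_i}},$$
and put $v=\int_{\mathbb R}w(y)^2\phi(y)\,dy=\mathbb E[W_t^2\mid\mathcal F_{t-1}]$.

**Step 1: bound the gap by widths.** The function $V$ is a maximum of finitely many Lipschitz functions. It is therefore Lipschitz, so it is differentiable almost everywhere and is the integral of its derivative. For $h>0$, bounded smoothness gives
$$V(y)-V(y-h)\le r(S_y,\boldsymbol\theta^y)-r(S_y,\boldsymbol\theta^{y-h})\le Bh\,w(y).$$
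Hence $V'\le Bw$ almost everywhere.

Now fix $x\in[-a,a]$. We have $\theta_i^{x\vee z}\ge\mu_i$ for all $i\in S^*$, so Assumptions 2.1 and 2.3 give $r(S^*,\boldsymbol\mu)\le V(x\vee z)$. Since $|x-z_i|\le2a$, bounded smoothness gives $r(S_x,\boldsymbol\mu)\ge V(x)-2aB\,w(x)$. Subtracting,
$$0\le\Delta_{S_x}\le2aB\,w(x)+V(x\vee z)-V(x)\le2aB\,w(x)+B\int_x^{x\vee z}w(y)\,dy. \tag{C.1}$$

**Step 2: square and average over the seed.** By Cauchy–Schwarz,
$$\Big(\int_x^{x\vee z}w(y)\,dy\Big)^2\le v\int_x^{x\vee z}\frac{dy}{\phi(y)}.$$
Square (C.1), use $(b+c)^2\le2b^2+2c^2$, and integrate against $\phi$. This gives
$$\mathbb E\big[\Delta_{S(t)}^2\mathbb 1\{\mathcal E_t\}\mid\mathcal F_{t-1}\big]=\int_{-a}^a\Delta_{S_x}^2\,\phi(x)\,dx\le2B^2(4a^2+J)\,v, \tag{C.2}$$
where
$$J=\iint_{-a\le x\le y\le z}\frac{\phi(x)}{\phi(y)}\,dx\,dy.$$

**Step 3: bound $J$ by the martingale.** Substitute $x=y-u$, noting that $0\le u\le2a$. Then
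$$J\le\int_0^{2a}\!\!\int_{-a}^{z}e^{uy-u^2/2}\,dy\,du\le2e+\int_{1/a}^{2a}e^{uz-u^2/2}\,\frac{du}u.$$
For the second inequality, the region $u\le1/a$ has area at most $2$, and the integrand there is at most $e$. For $u>1/a$, we used $\int_{-a}^ze^{uy}\,dy\le e^{uz}/u$.

Choose $i\in S^*$ with $z_i=z$, and substitute $u=\lambda\sqrt{N_i}$. By (B.1) and $1\le N_i\le T$,
$$\int_{1/a}^{2a}e^{uz-u^2/2}\,\frac{du}u=\int_{1/(a\sqrt{N_i})}^{2a/\sqrt{N_i}}\Lambda_{i,t-1}(\lambda)\,\frac{d\lambda}\lambda\le M_{t-1}.$$
Since $2e<6\le a^2$, we obtain $J\le a^2+M_{t-1}$. Inserting this into (C.2) proves the lemma. ∎
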